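# Rate-Optimal Gradient Error Bounds for Extremum Seeking with Radial Kernels, Bounded Noise, and a Fixed Number of Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Kernel-based extremum-seeking control relies on a guaranteed bound on the error of an approximate gradient. We determine how small such a bound can be at a given point, for $n$ inputs and $N\ge n+1$ measurements with errors of at most $\bar\epsilon$. The cost is assumed to have norm at most $\Gamma$ in the reproducing kernel Hilbert space of a twice continuously differentiable mixture of Gaussian kernels. We give an explicit dither and an explicit error bound that depends on $N$ only through $p=\lfloor N/n\rfloor$. We then prove that no inputs and no estimator improve on it by more than a factor $120(p+1)^4n/r$, where $r=(p+1)n-N$. This factor is independent of the kernel and the noise level, and it is bounded independently of $n$ if $N\le(p+\frac12)n$. For the squared exponential kernel and fixed $n$ and $N$, the optimal error is of order $\bar\epsilon^{\,p/(p+1)}$, so the exponent improves only when $N$ reaches a multiple of $n$.**

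## I. Introduction

Sampled-data extremum-seeking control (ESC) tunes the inputs of a plant by holding a number of perturbed inputs, measuring the output for each, and estimating the gradient of the steady-state cost [1]. Every measurement takes time and may waste resources. For this reason, Weekers, Saccon and van de Wouw [2] proposed to fit a kernel model to the data and to follow its gradient whenever descent can be guaranteed. Their main theorem bounds the gradient error of this model for exact measurements. It builds on [3] and is an instance of the hypercircle inequality [4].

That theorem leaves two matters open. Firstly, measurements on a dynamical system contain a transient error. Secondly, the bound is evaluated after the data have been collected. It does not say where to measure, or how many measurements a given accuracy requires. The two matters are linked: without errors, $n+1$ nearly coinciding inputs already make the gradient error arbitrarily small [5].

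The first matter has since been addressed. For a given dataset with bounded errors, bounds are available through convex programs [6], [7], and Lahr et al. [8] express the optimal directional bound by Gaussian process formulas. These results take the inputs as given. The choice of inputs is studied for stochastic noise in [5] and by von Rohr, Vernade and Fiedler [9]. The latter use central differences and Chebyshev–Lobatto nodes to bound the posterior gradient variance as the batch size grows. For the squared exponential kernel, they also show that it cannot decay faster than $1/N$. In numerical differentiation, errors have been analyzed for prescribed formulas [10], [11], weights have been optimized for prescribed nodes [12], and minimax risks have been studied for random noise [13]. Lower bounds on the number of nodes in a polynomially exact formula follow from results on simultaneous Waring rank [14], but they do not bound the error of inexact formulas. To our knowledge, the optimal guaranteed gradient error for a given number of measurements with bounded errors has not been determined.

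This paper makes three contributions, all for kernels that are twice continuously differentiable mixtures of Gaussians. Firstly, we construct a dither with $\max\{pn,n+1\}$ inputs for which the noisy version of the bound in [2] is at most an explicit expression, with a constant independent of $n$. Secondly, and mainly, we prove a matching lower bound for all inputs and all estimators. The two bounds differ by a factor that is polynomial in $p$ and proportional to $n/((p+1)n-N)$. Thirdly, we derive the optimal rates for the squared exponential and Matérn kernels, and the measurement budgets at which they change.

Section II states the problem. Section III contains the dither and both bounds. Section IV treats the two kernel families, and Section V concludes the paper.

## II. Problem Formulation

Consider a plant with steady-state cost $f:\mathbb R^n\to\mathbb R$. Holding the inputs $\Omega=(\theta_1,\dots,\theta_N)$ in turn, with repetitions allowed, gives the measurements

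$$y_i=f(\theta_i)+\epsilon_i,\qquad i=1,\dots,N. \tag{1}$$

We wish to estimate $\nabla f(\theta)$ at a given point $\theta$. Let $\kappa$ be a twice continuously differentiable positive semidefinite kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$.

*Assumption 1:* $f\in\mathcal H$ and $\|f\|_{\mathcal H}\le\Gamma$, where $\Gamma>0$ is known.

*Assumption 2:* $|\epsilon_i|\le\bar\epsilon$ for all $i$, where $\bar\epsilon\ge0$ is known.

The setting of [2] is $\bar\epsilon=0$, and that of [7] allows $\bar\epsilon>0$. Our two theorems need more structure.

*Assumption 3:* There is a finite measure $\nu$ on $[0,\infty)$ with $0<\int s\,d\nu(s)<\infty$ such that

$$\kappa(\theta,\theta')=\int e^{-s\|\theta-\theta'\|^2/2}\,d\nu(s). \tag{2}$$

By Schoenberg's theorem [15], these are the nonconstant, twice continuously differentiable radial kernels whose profile is positive semidefinite in every dimension. They include the squared exponential and rational quadratic kernels, and the Matérn kernels of smoothness greater than one.

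*Definition 1:* A function $\tilde f\in\mathcal H$ is *consistent* with the data if $\|\tilde f\|_{\mathcal H}\le\Gamma$ and $|\tilde f(\theta_i)-y_i|\le\bar\epsilon$ for all $i$. A number $\delta$ is a *valid bound* if some vector is within distance $\delta$ of $\nabla\tilde f(\theta)$ for every consistent $\tilde f$.

Let $R(\Omega,\mathbf y)$ be the infimum of all valid bounds for the data $\mathbf y=[y_1\ \cdots\ y_N]^\intercal$. Our goal is to determine

$$R_N:=\inf_\Omega\ \sup_{\mathbf y}\ R(\Omega,\mathbf y), \tag{3}$$

where the supremum is over data that can arise under Assumptions 1 and 2. We will show that $R_N$ is described by

$$\mathcal E_p:=\inf_{h>0}\Big\{\frac{\sqrt n\,\bar\epsilon}{h}+\Gamma\beta_p(h)\Big\},\qquad \beta_p(h)^2:=\int s\,\min\{1,sh^2\}^p\,d\nu(s), \tag{4}$$

with $p=\lfloor N/n\rfloor$. Below, $\|\cdot\|$ denotes the Euclidean norm of vectors and tensors and the operator norm of linear maps, and $\|\cdot\|_F$ is the Frobenius norm.

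## III. Gradient Error Bounds for a Given Number of Measurements

We first recall the bound of [2] and its noisy version. Next, we construct a dither that makes this bound small. Finally, we show that no valid bound can be much smaller.

### A. Preliminaries of kernel-based gradient bounds

The maps $\Phi g:=[g(\theta_1)\ \cdots\ g(\theta_N)]^\intercal$ and $Gg:=\nabla g(\theta)$ are bounded on $\mathcal H$ [16]. The Gram matrix is $\mathbf K=\Phi\Phi^*$. For a regularization parameter $\sigma>0$, define

$$m_\sigma:=\Phi^*(\mathbf K+\sigma^2I)^{-1}\mathbf y,\qquad \widetilde P_\sigma:=\big(GG^*-G\Phi^*(\mathbf K+\sigma^2I)^{-1}\Phi G^*\big)^{1/2}. \tag{5}$$

We also allow $\sigma=0$ if $\mathbf K$ is invertible. The eigenvalues of $\widetilde P_\sigma$ are denoted by $\lambda_1\ge\dots\ge\lambda_n$.

The following lemma is not new. For $\bar\epsilon=\sigma=0$ it is [2, Theorem 1], and for $\sigma>0$ it is a gradient version of [8, Corollary 1]. We include the proof because we reuse its construction.

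*Lemma 1:* Under Assumptions 1 and 2, for every $\sigma>0$,

$$\|\nabla f(\theta)-\nabla m_\sigma(\theta)\|\le\delta_\sigma:=\lambda_1\sqrt{\Gamma^2+N\bar\epsilon^2/\sigma^2-\mathbf y^\intercal(\mathbf K+\sigma^2I)^{-1}\mathbf y}. \tag{6}$$

If $\bar\epsilon=0$ and $\mathbf K$ is invertible, this also holds for $\sigma=0$, with the term $N\bar\epsilon^2/\sigma^2$ omitted.

*Proof:* On $\mathcal H\times\mathbb R^N$, let $L(g,\xi):=\Phi g+\sigma\xi$ and $\bar G(g,\xi):=Gg$. The orthogonal projection onto $\ker L$ is $\Pi=I-L^*(\mathbf K+\sigma^2I)^{-1}L$, and $\widetilde P_\sigma^2=\bar G\Pi\bar G^*$.

The vector $z=(f,\epsilon/\sigma)$ satisfies $Lz=\mathbf y$. Hence $(I-\Pi)z$ has first component $m_\sigma$ and squared norm $\mathbf y^\intercal(\mathbf K+\sigma^2I)^{-1}\mathbf y$. The gradient error is therefore $\bar G\Pi z$, whose norm is at most $\lambda_1\|\Pi z\|$. Now (6) follows from Pythagoras' theorem and $\|z\|^2\le\Gamma^2+N\bar\epsilon^2/\sigma^2$. If $\bar\epsilon=\sigma=0$, take $z=(f,0)$. ∎

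The lemma applies to every consistent function, so $\delta_\sigma$ is a valid bound. Since $\|\Pi\bar G^*u\|$ is the distance from $\bar G^*u$ to the range of $L^*$, we also have

$$u^\intercal\widetilde P_\sigma^2u=\min_{a\in\mathbb R^N}\big\{\|G^*u-\Phi^*a\|_{\mathcal H}^2+\sigma^2\|a\|^2\big\}. \tag{7}$$

The minimizer is $a=Wu$, with $W:=(\mathbf K+\sigma^2I)^{-1}\Phi G^*$.

### B. A dither with a dimension-independent constant

As directions we use the edges at one vertex of a regular simplex, a design that goes back to [17]. With $e_j$ the unit vectors and $\mathbf 1$ the vector of ones, let

$$v_j:=\frac{1}{\sqrt2}\Big(e_j+\frac{\sqrt{n+1}-1}{n}\mathbf 1\Big),\qquad j=1,\dots,n.$$

Then $\|v_j\|=1$ and $v_j^\intercal v_{j'}=\frac12$ for $j\ne j'$.

Along each direction we use nodes $t_k$. For $p=1$, these are $t_1=0$ and $t_2=1$. For $p\ge2$, they are the shifted Chebyshev nodes

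$$t_k:=z_k-\xi,\qquad z_k:=\cos\frac{(2k-1)\pi}{2p},\qquad \xi:=\cos\frac{\lfloor p/2\rfloor\pi}{p},\qquad k=1,\dots,p.$$

Here $0\le\xi\le\frac12$, so $|t_k|\le\frac32$. The dither of order $p$ and amplitude $h>0$ is the set

$$\Omega_{p,h}:=\{\theta+ht_kv_j\}_{j,k}. \tag{8}$$

It has $N_p:=\max\{pn,n+1\}$ distinct points.

*Theorem 1:* Let Assumptions 1–3 hold, and let $p\ge1$ and $h>0$. For the inputs $\Omega_{p,h}$ and $\sigma=\sqrt{N_p}\,\bar\epsilon/\Gamma$,

$$\|\nabla f(\theta)-\nabla m_\sigma(\theta)\|\le\delta_\sigma\le24\,p^{3/2}\Big(\frac{\sqrt n\,\bar\epsilon}{h}+\Gamma\beta_p(h)\Big). \tag{9}$$

*Proof:* We first find weights $w_k$ such that, for all polynomials $Q$ of degree at most $p$,

$$\sum_kw_kQ(t_k)=Q'(0),\qquad\text{and}\qquad \Lambda:=\sum_k|w_k|\le2p. \tag{10}$$

For $p=1$, take $w=(-1,1)$. For $p\ge2$, let $T_p$ be the Chebyshev polynomial and $l_k$ the Lagrange polynomials of its zeros $z_k$. Note that $T_p'(\xi)=0$ and $|T_p(\xi)|=1$. Put

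$$w_k:=l_k'(\xi)=-\frac{T_p(\xi)}{(\xi-z_k)^2\,T_p'(z_k)}.$$

A polynomial of degree at most $p$ differs from its interpolant at the $z_k$ by a multiple of $T_p$, whose derivative vanishes at $\xi$. This gives the identity in (10). Moreover, $|T_p'(z_k)|\ge p$, and Chebyshev's differential equation gives

$$\sum_k(\xi-z_k)^{-2}=-\frac{T_p''(\xi)}{T_p(\xi)}=\frac{p^2}{1-\xi^2}.$$

Hence $\Lambda\le4p/3$.

Next, consider the error along one direction, which is represented by

$$\psi_j:=h^{-1}\sum_kw_k\,\kappa(\cdot,\theta+ht_kv_j)-G^*v_j.$$

If $\omega$ is normal with mean zero and variance $s$, then $e^{-st^2/2}=\mathbb E_s\,e^{\mathrm i\omega t}$. It follows from (2) that

$$\alpha:=\|\psi_j\|_{\mathcal H}^2=\int\mathbb E_s|\chi(\omega)|^2\,d\nu(s),\qquad \chi(\omega):=h^{-1}\sum_kw_ke^{\mathrm i\omega ht_k}-\mathrm i\omega.$$

By (10), the inequality $|e^{\mathrm it}-1-\mathrm it|\le2|t|$, and Taylor's theorem,

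$$|\chi(\omega)|\le3\Lambda|\omega|,\qquad |\chi(\omega)|\le\frac{\Lambda}{h}\,\frac{(3h|\omega|/2)^{p+1}}{(p+1)!}.$$

The first estimate gives $\mathbb E_s|\chi|^2\le9\Lambda^2s$. Since $\mathbb E_s\,\omega^{2p+2}\le(2s)^{p+1}(p+1)!$, the second gives

$$\mathbb E_s|\chi|^2\le\Lambda^2s(sh^2)^p\,\frac{(9/2)^{p+1}}{(p+1)!}\le18\Lambda^2s(sh^2)^p.$$

Therefore $\alpha\le18\Lambda^2\beta_p(h)^2$.

Now write a unit vector as $u=\sum_jc_jv_j$, so that $\|c\|^2+(\mathbf 1^\intercal c)^2=2$. Assign the weight $c_jw_k/h$ to the input $\theta+ht_kv_j$, adding up the weights at $\theta$ if $p=1$. The resulting vector $a$ satisfies $\|a\|^2\le2\Lambda^2/h^2$ and $\Phi^*a-G^*u=\sum_jc_j\psi_j$.

Permuting the coordinates about $\theta$ preserves $\kappa$ and permutes the $\psi_j$. Hence the inner products of distinct $\psi_j$ have a common value $\alpha'$, with $|\alpha'|\le\alpha$. Thus

$$\Big\|\sum_jc_j\psi_j\Big\|_{\mathcal H}^2=(\alpha-\alpha')\|c\|^2+\alpha'(\mathbf 1^\intercal c)^2\le4\alpha.$$

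Inserting $a$ in (7) yields

$$\lambda_1^2\le8p^2\big(36\beta_p(h)^2+\sigma^2/h^2\big).$$

This includes $\sigma=0$, because (2) is strictly positive definite and the inputs are distinct. Finally, $\delta_\sigma^2\le2\Gamma^2\lambda_1^2$ by the choice of $\sigma$, and $N_p\le2pn$. This proves (9). ∎

*Remark 1:* The scheme in [2] accepts $-\nabla m_\sigma(\theta)$ as a descent direction if the error bound is smaller than $\|\nabla m_\sigma(\theta)\|$. With the dither (8), this test is passed whenever $\|\nabla f(\theta)\|$ exceeds twice the right-hand side of (9).

### C. A lower bound for all inputs and all estimators

As is usual in optimal recovery [18], we look for a function that is small at all inputs but has a large gradient. The first lemma obtains one from the spectrum of $\widetilde P_\sigma$, by a standard extreme point argument. It does not need Assumption 3.

*Lemma 2:* Let $\bar\epsilon>0$, $k\in\{1,\dots,n\}$ and $\sigma=\sqrt k\,\bar\epsilon/\Gamma$. There is a $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le\Gamma$, $|g(\theta_i)|\le\bar\epsilon$ for all $i$, and $\|\nabla g(\theta)\|\ge\Gamma\lambda_k$.

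*Proof:* We may assume that $\lambda_k>0$. The first $k$ right singular vectors of $\bar G\Pi$ lie in $\ker L$, whose elements have the form $(g,-\Phi g/\sigma)$. Hence there is a $k$-dimensional subspace $V\subset\mathcal H$ on which

$$\|Gg\|^2\ge\lambda_k^2\big(\|g\|_{\mathcal H}^2+\|\Phi g\|^2/\sigma^2\big).$$

Let $g$ be an extreme point of the compact convex set

$$\{g\in V:\ \|g\|_{\mathcal H}\le\Gamma,\ \max_i|g(\theta_i)|\le\bar\epsilon\}.$$

Suppose that $\|g\|_{\mathcal H}<\Gamma$ and that $|g(\theta_i)|=\bar\epsilon$ for fewer than $k$ indices. Then some nonzero element of $V$ vanishes at the corresponding inputs. A small multiple of it can be added to $g$ with either sign, which contradicts extremality. Thus $\|g\|_{\mathcal H}=\Gamma$ or $\|\Phi g\|^2\ge k\bar\epsilon^2=\sigma^2\Gamma^2$. In both cases $\|Gg\|\ge\Gamma\lambda_k$. ∎

The next lemma is the key step. It says that a formula with too few nodes has either large weights or large moment errors, whatever the geometry of the nodes. The proof combines two known devices: a matrix close to the identity has large rank [19], and vectors can be represented by anticommuting matrices, as in [20]. The second device allows us to divide by a node without losing a factor that depends on $n$.

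*Lemma 3:* Let $x_1,\dots,x_N\in\mathbb R^n$, let $u_1,\dots,u_q\in\mathbb R^n$ be orthonormal, and let $B=[b_{il}]\in\mathbb R^{N\times q}$. Define

$$\mu_0^2:=\sum_{l=1}^q\Big\|\sum_ib_{il}x_i-u_l\Big\|^2,\qquad \mu_d^2:=\sum_{l=1}^q\Big\|\sum_ib_{il}x_i^{\otimes(d+1)}\Big\|^2\quad(d\ge1).$$

If $p\ge1$ and $N\le(p+1)q$, then for every $\eta>0$,

$$\sqrt{(p+1)q-N}\le\Big((p+1)\sum_{d=0}^p\eta^{-2d}\mu_d^2\Big)^{1/2}+(p+1)\sqrt N\,\eta\,\|B\|. \tag{11}$$

*Proof:* Let $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $Z=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$. The $n$ symmetric matrices $Z^{\otimes(j-1)}\otimes X\otimes I_2^{\otimes(n-j)}$ anticommute and square to the identity. Let $\gamma(x)$ be their linear combination with coefficient vector $x/\eta$. Then

$$\gamma(x)^2=\eta^{-2}\|x\|^2I,\qquad \operatorname{tr}\big(\gamma(x)\gamma(x')\big)=2^n\eta^{-2}x^\intercal x'.$$

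Put $D:=2^{np}$. For $x\ne0$ and $j,k\in\{0,\dots,p\}$, define the $D\times D$ matrices

$$C_j(x):=\gamma(x)^{\otimes j}\otimes I_{2^n}^{\otimes(p-j)},\qquad C_{jk}(x):=C_j(x)^{-1}C_k(x).$$

The matrix $C_{jk}(x)$ is $(\|x\|/\eta)^{k-j}$ times an orthogonal matrix. If $d=k-j\ge0$, it is a Kronecker product of $d$ copies of $\gamma(x)$ and $p-d$ identities. This also defines it for $x=0$, and it shows that

$$\operatorname{tr}\big(C_{jk}(x)^\intercal C_{jk}(x')\big)=D\,\eta^{-2d}(x^\intercal x')^d. \tag{12}$$

Let $U:=[u_1\ \cdots\ u_q]$, let $b_i^\intercal$ be the $i$-th row of $B$, and put $M_i:=b_ix_i^\intercal U\in\mathbb R^{q\times q}$. Consider the matrix $T$ of order $(p+1)qD$ with blocks

$$T_{jk}:=\sum_{i:\ \|x_i\|\ge\eta}M_i\otimes C_{jk}(x_i).$$

The contribution of index $i$ is the product of the block column $[\,b_i\otimes C_j(x_i)^{-1}]_j$ and the block row $[\,x_i^\intercal U\otimes C_k(x_i)]_k$. The block column has $D$ columns, so $\operatorname{rank}T\le ND$. Since $T-I$ acts as $-I$ on $\ker T$,

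$$\|T-I\|_F^2\ge\big((p+1)q-N\big)D. \tag{13}$$

Write $T-I=F+H$, where $F$ is block upper triangular with

$$F_{jj}:=\Big(\sum_{i=1}^NM_i-I_q\Big)\otimes I_D,\qquad F_{jk}:=\sum_{i=1}^NM_i\otimes C_{jk}(x_i)\quad(k>j).$$

The $l$-th row of $\sum_iM_i-I_q$ is $(\sum_ib_{il}x_i-u_l)^\intercal U$, so $\|F_{jj}\|_F^2\le D\mu_0^2$. For $d=k-j\ge1$, (12) gives

$$\|F_{jk}\|_F^2=D\eta^{-2d}\sum_l\Big\|\sum_ib_{il}\,(U^\intercal x_i)\otimes x_i^{\otimes d}\Big\|^2\le D\eta^{-2d}\mu_d^2.$$

Each value of $d$ occurs in at most $p+1$ blocks, so

$$\|F\|_F^2\le D(p+1)\sum_{d=0}^p\eta^{-2d}\mu_d^2. \tag{14}$$

The blocks of $H$ are

$$H_{jk}=-\sum_{i:\ \|x_i\|<\eta}M_i\otimes C_{jk}(x_i)\quad(k\ge j),\qquad H_{jk}=\sum_{i:\ \|x_i\|\ge\eta}M_i\otimes C_{jk}(x_i)\quad(k<j).$$

In both cases $H_{jk}=\sum_ib_i\otimes Y_i$, where $Y_i$ is either zero or $\pm\,x_i^\intercal U\otimes C_{jk}(x_i)$. For the indices $i$ that occur,

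$$\|Y_i\|_F^2\le D\eta^2\,(\|x_i\|/\eta)^{2(k-j+1)}\le D\eta^2.$$

Indeed, the base is less than one and the exponent is positive if $k\ge j$. The base is at least one and the exponent is nonpositive if $k<j$. Consequently $\|H_{jk}\|_F^2\le\|B\|^2\sum_i\|Y_i\|_F^2\le\|B\|^2ND\eta^2$, and

$$\|H\|_F\le(p+1)\sqrt{ND}\,\eta\,\|B\|. \tag{15}$$

Combining (13)–(15) with the triangle inequality proves (11). ∎

If $\mu_0=\dots=\mu_p=0$ and $q=n$, then letting $\eta\to0$ shows that $N\ge(p+1)n$. This count for exact formulas also follows from the algebraic bound in [14]. What we need, and what (11) adds, is a version that tolerates errors.

*Theorem 2:* Let Assumption 3 hold, and let $\bar\epsilon>0$ and $N\ge n$. Put $p=\lfloor N/n\rfloor$ and $r=(p+1)n-N\in\{1,\dots,n\}$. For any $N$ inputs, there is a $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le\Gamma$ and $|g(\theta_i)|\le\bar\epsilon$ for all $i$, such that

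$$\|\nabla g(\theta)\|\ge\frac{r}{5n(p+1)^{5/2}}\,\mathcal E_p. \tag{16}$$

Moreover, suppose that the data (1) arise from $\|f\|_{\mathcal H}\le(1-\vartheta)\Gamma$ and $|\epsilon_i|\le(1-\vartheta)\bar\epsilon$, for some $\vartheta\in(0,1]$. Then every valid bound is at least $\vartheta$ times the right-hand side of (16).

*Proof:* Put $x_i:=\theta_i-\theta$ and

$$k:=\Big\lceil\frac{r}{2(p+1)}\Big\rceil,\qquad q:=n-k+1,\qquad \sigma:=\frac{\sqrt k\,\bar\epsilon}{\Gamma},\qquad \lambda:=\lambda_k.$$

Then $(p+1)q-N=r-(p+1)(k-1)>r/2$. Also $\lambda>0$, by (7) and $GG^*=(\int s\,d\nu)I$. By Lemma 2, it suffices to bound $\Gamma\lambda$ from below.

Let $u_1,\dots,u_q$ be orthonormal eigenvectors of $\widetilde P_\sigma$ for $\lambda_k,\dots,\lambda_n$. Let $A=[a_{il}]$ be the matrix with columns $a_l:=Wu_l$. Applying (7) to the unit vectors in the span of the $u_l$ gives

$$\|A\|\le\lambda/\sigma,\qquad \sum_{l=1}^q\|G^*u_l-\Phi^*a_l\|_{\mathcal H}^2\le n\lambda^2. \tag{17}$$

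For $s\ge0$, let $B(s)$ have the entries $b_{il}:=a_{il}e^{-s\|x_i\|^2/2}$, so that $\|B(s)\|\le\lambda/\sigma$. Let $\mu_d(s)$ be the corresponding quantities of Lemma 3. By (2),

$$\|G^*u_l-\Phi^*a_l\|_{\mathcal H}^2=\int\Big(s-2s\sum_ib_{il}\,u_l^\intercal x_i+\sum_{i,i'}b_{il}b_{i'l}\,e^{s\,x_i^\intercal x_{i'}}\Big)d\nu(s).$$

We expand the exponential, use $(x^\intercal x')^d=\langle x^{\otimes d},x'^{\otimes d}\rangle$, and sum over $l$. The integrand becomes

$$\sum_l\Big(\sum_ib_{il}\Big)^2+\sum_{d\ge0}\frac{s^{d+1}}{(d+1)!}\,\mu_d(s)^2.$$

All terms are nonnegative, so (17) implies

$$n\lambda^2\ge\int\sum_{d=0}^p\frac{s^{d+1}}{(d+1)!}\,\mu_d(s)^2\,d\nu(s). \tag{18}$$

Now choose

$$\eta:=\frac{\sigma}{2(p+1)\lambda}\sqrt{\frac{r}{2N}},\qquad h:=\frac{\eta}{\sqrt{p+1}}.$$

The last term of (11) is then at most $\frac12\sqrt{r/2}$, while the left-hand side is at least $\sqrt{r/2}$. Hence, for every $s$,

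$$\sum_{d=0}^p\eta^{-2d}\mu_d(s)^2\ge\frac{r}{8(p+1)}. \tag{19}$$

For $0\le d\le p$ we have $(d+1)!\le(p+1)^d$, and so

$$\frac{s^{d+1}}{(d+1)!}\ge s(sh^2)^d\eta^{-2d}\ge s\min\{1,sh^2\}^p\,\eta^{-2d}.$$

Together with (18) and (19), this gives

$$\Gamma\beta_p(h)\le\sqrt{8(p+1)n/r}\ \Gamma\lambda\le(p+1)^{5/2}\,\frac nr\,\Gamma\lambda, \tag{20}$$

where we used $p\ge1$ and $r\le n$. Furthermore, both $n/k$ and $2N/r$ are at most $2(p+1)n/r$. Therefore

$$\frac{\sqrt n\,\bar\epsilon}{h}=2(p+1)^{3/2}\sqrt{\frac nk}\,\sqrt{\frac{2N}{r}}\ \Gamma\lambda\le4(p+1)^{5/2}\,\frac nr\,\Gamma\lambda. \tag{21}$$

Adding (20) and (21) gives $\mathcal E_p\le5(p+1)^{5/2}(n/r)\Gamma\lambda$, and (16) follows from Lemma 2.

For the last statement, both $f+\vartheta g$ and $f-\vartheta g$ are consistent with the data. Their gradients at $\theta$ are $2\vartheta\|\nabla g(\theta)\|$ apart. ∎

Theorem 2 holds for every $\Omega$. It thus covers inputs that were stored from earlier steps or chosen adaptively or at random, provided that the bound is valid in the sense of Definition 1.

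*Corollary 1:* Let Assumption 3 hold, and let $\bar\epsilon>0$ and $N\ge n+1$. With $p$ and $r$ as in Theorem 2,

$$\frac{r}{5n(p+1)^{5/2}}\,\mathcal E_p\ \le\ R_N\ \le\ 24\,p^{3/2}\,\mathcal E_p. \tag{22}$$

*Proof:* For the lower bound, apply Theorem 2 with $\mathbf y=0$ and $\vartheta=1$. For the upper bound, note that $N_p\le N$ and that further measurements only shrink the set of consistent functions. Then take the infimum over $h$ in (9). ∎

The two sides of (22) differ by a factor of at most $120(p+1)^4n/r$. For $N\le(p+\frac12)n$, this is at most $240(p+1)^4$ for every dimension, kernel, norm bound and noise level.

## IV. Case Study

We evaluate (22) for two kernel families, in terms of the normalized noise level $\varepsilon:=\sqrt n\,\bar\epsilon/\Gamma\in(0,1)$.

For the squared exponential kernel $\exp(-\|\theta-\theta'\|^2/(2\ell^2))$, we have $\beta_p(h)=\ell^{-1}\min\{1,h/\ell\}^p$. The two terms in (4) are monotone in $h$ and are equal at $h=\ell\varepsilon^{1/(p+1)}$. Hence $\mathcal E_p$ lies between one and two times $(\Gamma/\ell)\varepsilon^{p/(p+1)}$, and

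$$\frac{r}{5n(p+1)^{5/2}}\,\frac\Gamma\ell\,\varepsilon^{\frac p{p+1}}\ \le\ R_N\ \le\ 48\,p^{3/2}\,\frac\Gamma\ell\,\varepsilon^{\frac p{p+1}}. \tag{23}$$

For fixed $n$ and $N$, the optimal rate is thus $\varepsilon^{1/2}$ for $n+1\le N<2n$, it is $\varepsilon^{2/3}$ for $2n\le N<3n$, and so on. In particular, no placement of $3n-1$ inputs gives a better exponent than the $2n$ inputs of central differences.

The improvement essentially ends at $p=\lceil\ln(1/\varepsilon)\rceil$, where $\varepsilon^{p/(p+1)}\le e\,\varepsilon$. To see this, let $t:=\sqrt{2\ln(3N)/n}$. By Hoeffding's inequality and a union bound, some $u\in\{\pm n^{-1/2}\}^n$ satisfies $|u^\intercal x_i|\le t\|x_i\|$ for all $x_i=\theta_i-\theta$. The function

$$g(\theta+x):=c\,\ell^{-1}u^\intercal x\,e^{-\|x\|^2/(2\ell^2)}$$

has RKHS norm $c$ and gradient $cu/\ell$ at $\theta$, and $|g(\theta_i)|\le ct$. Taking $c=\min\{\Gamma,\bar\epsilon/t\}$ gives, for every $N\ge1$,

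$$R_N\ge\frac\Gamma\ell\,\frac{\varepsilon}{\sqrt{2\ln(3N)}}.$$

Further measurements therefore gain at most factors that are polylogarithmic in $N$ and $1/\varepsilon$.

Inequality (23) also gives the cost in time. Suppose that all we know about the transient after a waiting time $T_w$ is $\bar\epsilon=Ce^{-T_w/T_0}$. For fixed $n$ and $N\ge n+1$, the least total time $NT_w$ that achieves $R_N\le\delta$ is

$$N\,\frac{p+1}{p}\,T_0\ln(1/\delta)+O(1)\qquad(\delta\to0).$$

For $n\ge3$, the factor $N(p+1)/p$ is smallest at $N=n+1$. There it equals $2(n+1)$, compared with $3n$ at $N=2n$.

For the Matérn kernel of smoothness $\tau>1$ and length scale $\ell$, the density of $\nu$ is proportional to $s^{-\tau-1}e^{-\tau/(\ell^2s)}$. We split the integral in (4) at $s=h^{-2}$. As $h\to0$, this shows that $\beta_p(h)$ is of order $h^p$, $h^p\sqrt{\ln(1/h)}$ or $h^{\tau-1}$, according as $p$ is less than, equal to or greater than $\tau-1$. For a fixed kernel and fixed $n$ and $N\ge n+1$, Corollary 1 then gives, as $\varepsilon\to0$,

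$$\frac{R_N}{\Gamma}\asymp\begin{cases}\varepsilon^{p/(p+1)}, & p<\tau-1,\\ \varepsilon^{p/(p+1)}\,(\ln(1/\varepsilon))^{1/(2p+2)}, & p=\tau-1,\\ \varepsilon^{1-1/\tau}, & p>\tau-1.\end{cases}$$

Among budgets $N\ge n+1$, the best rate is first reached at $N=\max\{n+1,\lfloor\tau\rfloor n\}$.

*Remark 2:* The factor $r/n$ in (22) cannot simply be dropped. For $p\ge2$, use the dither of order $p+1$ in $n-r$ coordinates and the dither of order $p$ in the other $r$. This takes exactly $N$ measurements. Restricting $f$ to a coordinate subspace through $\theta$ does not increase its RKHS norm, so Theorem 1 applies in each subspace. For the squared exponential kernel, we obtain

$$R_N\le C_p\,\frac\Gamma\ell\Big(\varepsilon^{\frac{p+1}{p+2}}+(r/n)^{\frac p{2p+2}}\,\varepsilon^{\frac p{p+1}}\Big),$$

with $C_p$ depending only on $p$. This is much smaller than $\mathcal E_p$ when $r/n$ and $\varepsilon$ are both small.

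## V. Conclusion

The gradient error bound of [2] assesses a given set of exact data. For twice continuously differentiable Gaussian mixture kernels and bounded measurement errors, we have determined how small any valid bound can be made with $N\ge n+1$ measurements. An explicit dither, combined with the regularized form of that bound, attains the optimum up to a factor $120(p+1)^4n/r$. For fixed $n$ and $N$, this gives the exact rate in the noise level. The optimal dependence on $p$ and on $r/n$ remains open. So does the corresponding question for a complete optimization run, in which measurements are shared between many iterates.
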